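\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Sequential change-point detection for Beta autoregressions:\\ a short proof of the null limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time series of proportions can be monitored for parameter changes by fitting a model to a training sample and adding up the likelihood scores of later observations. Liu and Andrews derived the null limit distribution of this procedure for a Beta autoregression with exogenous variables. We give a short, self-contained proof of their theorem. The exponential family form of the Beta law gives one global inequality, which bounds the estimation error by the average score. With it, the theorem follows from the ergodic theorem and standard martingale results. The proof needs no separate consistency argument, no calculation or inversion of the information matrix, and no mixing rates. It applies to any bounded, stationary and ergodic exogenous process.
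\end{abstract}

\section{Introduction}
\label{sec:intro}

Sequential change-point detection asks whether a fitted model remains valid while new data arrive. For compositional time series, whose observations are proportions, Liu and Andrews \cite{LA} introduced a generalized Beta AR(1) model and a monitoring procedure based on its score vector. Their main theorem, Theorem 4.1 of \cite{LA}, gives the limit distribution of the monitoring statistic when no change occurs, and so determines the rejection threshold. In this work, we prove that theorem by a shorter route and under weaker assumptions.

The Beta log-likelihood need not be concave in the model parameters, but it is concave in the two shape parameters. Expanding in the shape parameters shows that the estimation error is at most a constant times the average score at the true parameter. The same bound shows that the training score vanishes at the estimator. These two facts are all that the monitoring theorem needs from estimation theory.

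In Section \ref{sec:lit}, we review the existing proof and the sources of our tools. Section \ref{sec:model} introduces the model, constructs its stationary solution and bounds the estimation error. The monitoring procedure and the main result, Theorem \ref{thm:null}, are in Section \ref{sec:null}. Section \ref{sec:power}, which the main result does not use, recovers the other theorems of \cite{LA}. The longer proofs are collected in Section \ref{sec:app}.

\section{Literature Review}
\label{sec:lit}

Monitoring after a training sample without changes goes back to \cite{CSW}. Weights that are singular at the start of monitoring are treated in \cite{HHKS}, and quasi-likelihood scores are monitored in \cite{BGHK}. In \cite{KT}, the authors give general conditions for procedures based on estimating functions. We take two ideas from this line of work. One is to compare the monitoring sum with a CUSUM at the true parameter, as in Proposition 5.2 of \cite{KT}. The other is to control early times by an inequality of H\'ajek--R\'enyi type.

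The only proof of the Beta AR theorem that we know is the one in \cite{LA}, which follows the scheme of \cite{KT}. It has four stages.
\begin{enumerate}
\item Geometric ergodicity is derived from irreducibility, the Feller property, small sets and a drift condition.
\item Consistency is derived from identifiability and Wald's argument.
\item Asymptotic normality is derived from the Hessian, the information identity, invertibility of the information matrix, fourth moments and a Lindeberg condition.
\item A weighted CUSUM approximation is taken from \cite{KT} and combined with an invariance principle for strongly mixing sequences.
\end{enumerate}

A shortcut for the first stage is known. Chains in a random environment that satisfy a Doeblin condition are studied in \cite{Kifer}. In \cite{Truquet} (Note 4 after Theorem 1), the author observes that Beta autoregressions satisfy such a condition. We use that minorization together with coupling from the past \cite{PW}, and include the short argument. Stationarity of the model of order $p$ is studied in \cite{LA2}, along with a nonparametric monitoring procedure.

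Our treatment of the estimator adapts a device from nonlinear least squares, where a noise term is compared with a sum of squares; see \cite{Wu} and \cite{Lai}. Quadratic bounds for general likelihoods appear in \cite{Spokoiny}. Lemma \ref{lem:ulln} is an elementary case of the uniform ergodic theorem of \cite{Rao}. Continuity of the laws of Gaussian suprema is studied in general in \cite{Tsirelson}, though a direct argument suffices here.

The tools are therefore classical, and our contribution is the shorter route. Theorem \ref{thm:bound} replaces the second and third stages by one inequality. In the fourth stage we need only an unweighted approximation, which follows from the mean value inequality. We also settle two points left implicit in \cite{LA}. The theorem holds even if the parameter is not identifiable, and the distribution functions converge at every threshold.

No result of the papers above is used in our proofs. We use the ergodic theorem, Doob's $L^2$ inequality, basic facts on weak convergence and Wiener paths, and the following two textbook results.
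\begin{itemize}
\item[(F1)] A stationary ergodic sequence and an independent i.i.d.\ sequence are jointly stationary and ergodic \cite[Theorem 2.36]{EW}. So is any sequence obtained by applying a fixed measurable function to their shifts.
\item[(F2)] Let $\{G_t\}$ be a stationary, ergodic, square integrable martingale difference sequence (MDS) in $\R^d$. For each $b>0$, the process $m^{-1/2}\sum_{t\le ms}G_t$ converges weakly in $D[0,b]$ to a Wiener process with covariance matrix $\E G_1G_1^T$. See \cite[Theorem 18.3]{Bill} for $d=1$. The vector statement is a special case of \cite[Theorem 7.1.4]{EK}.
\end{itemize}

\section{Generalized Beta AR Model in Exponential Family Form}
\label{sec:model}

Let $X_t$ be the observed proportion and $W_t\in\R^l$ the exogenous vector. For a bounded measurable function $\mathcal A$ on $[0,1]$, put $Z_{t-1}=(1,\mathcal A(X_{t-1}),W_t^T)^T$. For a parameter $\eta=(\tau,\beta)\in(0,\infty)\times\R^{l+2}$, the mean and the shape parameters are
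\[
\mu_t(\eta)=\frac{1}{1+\exp(-\beta^TZ_{t-1})},\qquad
\theta_t(\eta)=\tau\,\big(\mu_t(\eta),\,1-\mu_t(\eta)\big)^T.
\]
With true parameter $\eta_0=(\tau_0,\beta_0)$, the model is
\begin{equation}
\label{eq:model}
X_t\mid\mathcal G_{t-1}\sim\mathrm{Beta}\big(\theta_t(\eta_0)\big),\qquad
\mathcal G_{t-1}=\sigma(X_0,\dots,X_{t-1};\ W_s,\ s\ge0),\qquad t\ge1.
\end{equation}
In \cite{LA}, $Y_t=(X_t,W_t)$ is a Markov chain whose transition density is a factor $h(W_t\mid W_{t-1})$ times this Beta density. Since $h$ does not involve $X$, multiplying the transition densities and conditioning on the covariates gives (\ref{eq:model}).

The Beta density with shape parameters $\theta=(\theta^{(1)},\theta^{(2)})^T$ can be written as
\begin{equation}
\label{eq:expfam}
f_\theta(x)=\frac{\exp\{\theta^TT(x)-\kappa(\theta)\}}{x(1-x)},\qquad T(x)=\big(\log x,\ \log(1-x)\big)^T,
\end{equation}
where $\kappa$ is the logarithm of the Beta function. Differentiation under the integral shows that $\nabla\kappa$ and $\nabla^2\kappa$ are the mean and covariance matrix of $T$. No nontrivial linear combination of $\log x$ and $\log(1-x)$ is constant, so $\nabla^2\kappa$ is positive definite.

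Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix. The letters $C,c_1,c_2$ denote positive nonrandom constants, and $C$ may change from line to line.

\subsection{Properties of the process}

\begin{assumption}
\label{as:W}
The process $\{W_t\}$ is bounded, strictly stationary and ergodic.
\end{assumption}

This is weaker than Assumption 1 of \cite{LA}, which asks for a bounded, stationary, geometrically ergodic Markov chain with a continuous transition density.

\begin{theorem}
\label{thm:ergodic}
Under Assumption \ref{as:W}, model (\ref{eq:model}) has a strictly stationary solution $\{Y_t\}$. It is ergodic and unique in law.
\end{theorem}

The proof is given in Section \ref{app:ergodic}. As in \cite{LA}, we work with the stationary solution.

\subsection{Parameter estimation}

\begin{assumption}
\label{as:Xi}
The parameter space $\Xi\subset(0,\infty)\times\R^{l+2}$ is compact, and $\eta_0$ is an interior point.
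\end{assumption}

Define the partial log-likelihood and the scores by
\[
\ell_t(\eta)=\log f_{\theta_t(\eta)}(X_t),\qquad L_n=\sum_{t=1}^n\ell_t,\qquad G_t=\nabla\ell_t,\qquad S_n=\sum_{t=1}^nG_t.
\]
The partial maximum likelihood estimator (PMLE) $\hat\eta$ is any measurable maximizer of $L_m$ over $\Xi$.

Fix a set $Q\supset\Xi$ that is the product of a compact interval in $(0,\infty)$ and a closed ball centered at $\beta_0$. The regressors are bounded, so all $\theta_t(\eta)$ with $\eta\in Q$ lie in a fixed compact square $K\subset(0,\infty)^2$. Put
\[
\theta_t^0=\theta_t(\eta_0),\qquad \xi_t=T(X_t)-\nabla\kappa(\theta_t^0).
\]
Then $\E(\xi_t\mid\mathcal G_{t-1})=0$ and $\E|\xi_t|^2\le C$. By (\ref{eq:expfam}),
\begin{equation}
\label{eq:split}
\ell_t(\eta)-\ell_t(\eta_0)=\xi_t^T\big(\theta_t(\eta)-\theta_t^0\big)-d\big(\theta_t(\eta),\theta_t^0\big),
\end{equation}
where $d(\theta,\theta')=\kappa(\theta)-\kappa(\theta')-\nabla\kappa(\theta')^T(\theta-\theta')$.

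Differentiating gives $G_t(\eta_0)=\dot\theta_t^T\xi_t$, where $\dot\theta_t$ is the Jacobian matrix of $\theta_t$ at $\eta_0$. Hence $\{G_t(\eta_0)\}$ is a stationary, ergodic, square integrable MDS. Write
\[
\Sigma=\E\,G_1(\eta_0)G_1(\eta_0)^T.
\]
The first coordinate of $G_t(\eta_0)$ is $\xi_t^T\theta_t^0/\tau_0$, which has positive conditional variance. Thus $\Sigma\ne0$.

By (\ref{eq:split}), every partial derivative of $\ell_t$, of any positive order, has the form considered in the next lemma.

\begin{lemma}
\label{lem:ulln}
Let $F_t(\eta)=g_0(Z_{t-1},\eta)+g_1(Z_{t-1},\eta)^T\xi_t$, where $g_0$ and $g_1$ are smooth. Then $F_t$ has Lipschitz constant at most $C(1+|\xi_t|)$ on $Q$. Almost surely, $n^{-1}\sum_{t=1}^nF_t(\eta)\to\E g_0(Z_0,\eta)$ uniformly on $Q$.
\end{lemma}

\begin{proof}
The first claim holds because $Z_{t-1}$ is bounded and $Q$ is compact and convex. By the ergodic theorem, almost surely the averages converge on a countable dense subset of $Q$, and their Lipschitz constants stay bounded. The stated limit is continuous and $Q$ is compact, so the convergence is uniform.
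\end{proof}

Our assumptions, like those of \cite{LA}, allow collinear regressors. To cover this case, let
\[
J_t=\begin{pmatrix}1&0\\0&Z_{t-1}Z_{t-1}^T\end{pmatrix},\qquad J=\E J_1,\qquad \tilde\eta=\eta_0+\Pi(\hat\eta-\eta_0),
\]
where $\Pi$ is the orthogonal projection onto the range of $J$. Then $\tilde\eta\in Q$, and $\tilde\eta=\hat\eta$ in the usual case of nonsingular $J$. The kernel of $J$ consists of the vectors $(0,v)$ with $v^TZ_0=0$ almost surely. Translating $\eta$ by such vectors changes no $\theta_t$. Therefore, almost surely,
\begin{equation}
\label{eq:same}
\ell_t(\tilde\eta)=\ell_t(\hat\eta)\quad\text{and}\quad G_t(\tilde\eta)=G_t(\hat\eta)\qquad\text{for all }t.
\end{equation}

\begin{theorem}
\label{thm:bound}
Under Assumptions \ref{as:W} and \ref{as:Xi}, almost surely, for all large $m$,
\[
|\tilde\eta-\eta_0|\le \frac{C}{m}\,|S_m(\eta_0)|\qquad\text{and}\qquad S_m(\tilde\eta)=0.
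\]
\end{theorem}

The proof is given in Section \ref{app:bound}. Since $\E|S_m(\eta_0)|^2=m\operatorname{tr}\Sigma$, the theorem gives $|\tilde\eta-\eta_0|=O_p(m^{-1/2})$.

\section{Sequential change-point detection and the limit under the null hypothesis}
\label{sec:null}

\subsection{Monitoring procedure}

\begin{assumption}
\label{as:train}
The covariate process does not change, and the observations up to time $m$ follow the stationary model with parameter $\eta_0$.
\end{assumption}

Fix $0<N<\infty$. The null hypothesis $H_0$ says that the parameter remains $\eta_0$ up to time $m+\lfloor Nm\rfloor$. Under $H_0$ the data are thus an initial segment of the stationary solution, and almost sure statements refer to that solution.

\begin{assumption}
\label{as:weight}
The weights are $w(m,k)=m^{-1/2}\rho(k/m)\mathbf 1\{k\ge a_m\}$, where $a_m/m\to0$. The function $\rho$ is continuous on $(0,N]$ and satisfies $|\rho(s)|\le Cs^{-\gamma}$ there, for some $0\le\gamma<1/2$.
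\end{assumption}

Every weight allowed by Assumption 4 of \cite{LA} is of this kind. For a symmetric positive definite matrix $A$, write $|x|_A^2=x^TAx$ and define
\[
S_{m,k}(\eta)=\sum_{t=m+1}^{m+k}G_t(\eta),\qquad
\Lambda_m=\max_{1\le k\le Nm}w^2(m,k)\,|S_{m,k}(\hat\eta)|_A^2.
\]
The procedure with threshold $c$ signals a change during the monitoring period exactly when $\Lambda_m\ge c$.

\subsection{Asymptotic results under the null hypothesis}

Throughout this subsection, Assumptions \ref{as:W}--\ref{as:weight} and $H_0$ hold. We first compare the monitoring sum with the CUSUM
\[
\Delta_{m,k}(\eta)=S_{m+k}(\eta)-\Big(1+\frac km\Big)S_m(\eta).
\]

\begin{lemma}
\label{lem:cusum}
$\displaystyle\max_{0\le k\le Nm}|S_{m,k}(\hat\eta)-\Delta_{m,k}(\eta_0)|=o_p(\sqrt m)$.
\end{lemma}

\begin{proof}
Let $R_n(\eta)=\nabla S_n(\eta)-n\,\E\nabla G_1(\eta)$. By Lemma \ref{lem:ulln}, $\sup_Q|R_n|=o(n)$ almost surely. Terms linear in $n$ cancel in the CUSUM, so
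\[
\nabla\Delta_{m,k}=R_{m+k}-(1+k/m)R_m=o(m),
\]
uniformly on $Q$ and in $0\le k\le Nm$. For large $m$, (\ref{eq:same}) and Theorem \ref{thm:bound} give $S_{m,k}(\hat\eta)=\Delta_{m,k}(\tilde\eta)$. By the mean value inequality, the maximum is then at most $o(m)\,|\tilde\eta-\eta_0|=o_p(\sqrt m)$.
\end{proof}

Let $B_1$ and $B_2$ be independent Wiener processes with covariance matrix $\Sigma$. For $0\le s\le N$, put
\[
V_m(s)=m^{-1/2}S_{m,\lfloor ms\rfloor}(\hat\eta),\qquad V(s)=B_1(s)-sB_2(1).
\]

\begin{proposition}
\label{prop:process}
(a) $V_m$ converges weakly to $V$ in $D[0,N]$.

\noindent(b) For each $0<\lambda<1/2$, we have $M_m:=\max_{1\le k\le Nm}(k/m)^{-\lambda}|V_m(k/m)|=O_p(1)$.
\end{proposition}

The proof is given in Section \ref{app:process}. Part (a) identifies the limit, and part (b) controls the early times at which $\rho$ may be large.

\begin{theorem}[Theorem 4.1 of \cite{LA}]
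\label{thm:null}
Under Assumptions \ref{as:W}--\ref{as:weight} and $H_0$, for every symmetric positive definite $A$ and every real $c$,
\[
\lim_{m\to\infty}P(\Lambda_m\le c)=P(\Lambda\le c),\qquad\text{where}\quad
\Lambda=\sup_{0<s\le N}\rho^2(s)\,|B_1(s)-sB_2(1)|_A^2.
\]
\end{theorem}

The proof is given in Section \ref{app:null}.

\begin{remark}
Theorem \ref{thm:null} also holds for the model of order $p$, in which $Z_{t-1}$ contains $\mathcal A(X_{t-1}),\dots,\mathcal A(X_{t-p})$. In Section \ref{app:ergodic}, replace one reset by a run of $p$ consecutive resets. The rest of the proof does not depend on the order.
\end{remark}

\section{Power analysis and further consequences}
\label{sec:power}

The following condition is implied by Assumption 5 of \cite{LA}.

\begin{assumption}
\label{as:power}
There are constants $0<\nu<x_0<N$ with $\rho(x_0)\ne0$ for which the following holds. With $k^*=\lfloor m\nu\rfloor$, the observations up to time $m+k^*$ follow the stationary model with parameter $\eta_0$. For a constant vector $e\neq0$,
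\[
\frac1{(x_0-\nu)m}\sum_{t=m+k^*+1}^{m+\lfloor mx_0\rfloor}G_t(\hat\eta)\overset{P}{\longrightarrow}e.
\]
\end{assumption}

\begin{theorem}
\label{thm:power}
Under Assumptions \ref{as:W}--\ref{as:power}, $P(\Lambda_m\ge c)\to1$ for every $c$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:process}, with $\nu$ in place of $N$, gives $S_{m,k^*}(\hat\eta)=O_p(\sqrt m)$. Hence the term $k=\lfloor mx_0\rfloor$ in $\Lambda_m$, divided by $m$, converges in probability to $\rho^2(x_0)(x_0-\nu)^2|e|_A^2>0$.
\end{proof}

The three remaining theorems of \cite{LA} serve there as steps toward the null limit. Here they are by-products.

\begin{theorem}
\label{thm:rest}
Let Assumptions \ref{as:W} and \ref{as:Xi} hold.

\noindent(a) If $\{W_t\}$ is a geometrically ergodic Markov chain, so is $\{Y_t\}$.

\noindent(b) If $J$ is nonsingular, then $\hat\eta\to\eta_0$ almost surely, $\Sigma=-\E\nabla G_1(\eta_0)$ is invertible, and $\sqrt m(\hat\eta-\eta_0)$ converges in distribution to $\mathcal N(0,\Sigma^{-1})$.
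\end{theorem}

The proof is given in Section \ref{app:rest}. The condition in (b) is implicit in \cite{LA}. It cannot be dropped, because $\eta_0$ is not identifiable when $J$ is singular, for example when $\mathcal A$ is constant.

\section{Appendix}
\label{sec:app}

\subsection{Proof of Theorem \ref{thm:ergodic}}
\label{app:ergodic}

The possible values $\theta$ of $\theta_t(\eta_0)$ lie in a compact square in $(0,\infty)^2$. Let $\theta^*$ be its upper right corner. Both coordinates of $T$ are negative, so there is an $\varepsilon\in(0,1)$ with
\[
f_\theta\ge e^{\kappa(\theta^*)-\kappa(\theta)}f_{\theta^*}\ge\varepsilon f_{\theta^*}
\]
throughout the square. Thus $f_\theta=\varepsilon f_{\theta^*}+(1-\varepsilon)r_\theta$ for a density $r_\theta$.

Extend $\{W_t\}$ to a stationary ergodic sequence indexed by $\mathbb Z$. Take $I_t\sim\mathrm{Bernoulli}(\varepsilon)$ and $U_t\sim\mathrm{Uniform}(0,1)$, $t\in\mathbb Z$, independent of each other and of $(X_0,\{W_t\})$. Any solution of (\ref{eq:model}) can be realized by the following recursion: $X_t$ is the $U_t$-quantile of $f_{\theta^*}$ if $I_t=1$, and the $U_t$-quantile of $r_{\theta_t(\eta_0)}$ otherwise. Call $t$ a \emph{reset} if $I_t=1$. At a reset, the recursion ignores the past.

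Define $\bar X_t$ by running the recursion from the last reset at or before $t$. Then $\bar Y_t=(\bar X_t,W_t)$ solves (\ref{eq:model}). It is a fixed measurable function of $(W_{t-j},I_{t-j},U_{t-j})_{j\ge0}$, so it is stationary and ergodic by (F1).

Any other solution agrees with $\bar Y$ from the first reset after time $0$. The laws of $(Y_{n+t})_{t\ge0}$ and $(\bar Y_{n+t})_{t\ge0}$ therefore differ by at most $(1-\varepsilon)^n$ in total variation. If $Y$ is stationary, letting $n\to\infty$ shows that it has the law of $\bar Y$. \qed

\subsection{Proof of Theorem \ref{thm:bound}}
\label{app:bound}

Let $\eta\in Q$ and $\delta=\eta-\eta_0$. We bound the two terms of (\ref{eq:split}). Each $o(m)$ below holds almost surely and does not depend on $\eta$.

The eigenvalues of $\nabla^2\kappa$ are bounded away from zero on the convex set $K$, so $d(\theta,\theta')\ge|\theta-\theta'|^2/C$ there. The map
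\begin{equation}
\label{eq:inverse}
\theta\mapsto\big(\theta^{(1)}+\theta^{(2)},\ \log(\theta^{(1)}/\theta^{(2)})\big)
\end{equation}
is Lipschitz on $K$ and sends $\theta_t(\eta)$ to $(\tau,\beta^TZ_{t-1})$. Hence
\[
d\big(\theta_t(\eta),\theta_t^0\big)\ge c_1\Big\{(\tau-\tau_0)^2+\big((\beta-\beta_0)^TZ_{t-1}\big)^2\Big\}=c_1\delta^TJ_t\delta .
\]
By the ergodic theorem, $\sum_{t=1}^mJ_t=mJ+o(m)$.

The function $\eta\mapsto\sum_{t=1}^m\xi_t^T(\theta_t(\eta)-\theta_t^0)$ vanishes at $\eta_0$ and has gradient $S_m(\eta_0)$ there. Its second derivatives are $o(m)$ uniformly on $Q$, by Lemma \ref{lem:ulln} with $g_0=0$. By Taylor's formula it is at most $\delta^TS_m(\eta_0)+o(m)|\delta|^2$. Summing (\ref{eq:split}) now gives
\begin{equation}
\label{eq:key}
L_m(\eta)-L_m(\eta_0)\le\delta^TS_m(\eta_0)-c_1m\,\delta^TJ\delta+o(m)|\delta|^2\qquad\text{for all }\eta\in Q.
\end{equation}

Take $\eta=\tilde\eta$. The left side is nonnegative, because $L_m(\tilde\eta)=\max_\Xi L_m$ by (\ref{eq:same}). The vector $\delta$ lies in the range of $J$, on which $J$ is positive definite. For large $m$ we obtain $c_2m|\delta|^2\le|\delta|\,|S_m(\eta_0)|$, which is the first claim.

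The ergodic theorem gives $S_m(\eta_0)/m\to0$, so $\tilde\eta\to\eta_0$ almost surely. Eventually $\tilde\eta$ is an interior point of $\Xi$ at which $L_m$ is maximal, and then $S_m(\tilde\eta)=0$. \qed

\subsection{Proof of Proposition \ref{prop:process}}
\label{app:process}

(a) By (F2), $m^{-1/2}S_{\lfloor m\cdot\rfloor}(\eta_0)$ converges weakly in $D[0,N+1]$ to a Wiener process $B$ with covariance matrix $\Sigma$. Since $B$ is continuous, Lemma \ref{lem:cusum} and the continuous mapping theorem show that $V_m$ converges weakly to
\[
B(1+s)-(1+s)B(1)=\{B(1+s)-B(1)\}-sB(1).
\]
This process has the law of $V$, because $B$ has stationary independent increments.

(b) By (\ref{eq:same}), the Lipschitz bound in Lemma \ref{lem:ulln} and the Cauchy--Schwarz inequality,
\[
|S_{m,k}(\hat\eta)-S_{m,k}(\eta_0)|\le C|\tilde\eta-\eta_0|\,\sqrt k\,\Big(\sum_{1\le t\le m+Nm}(1+|\xi_t|)^2\Big)^{1/2}=\sqrt k\,O_p(1),
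\]
uniformly in $k\le Nm$. This difference contributes at most $N^{1/2-\lambda}O_p(1)$ to $M_m$.

The sequence $k\mapsto S_{m,k}(\eta_0)$ is a martingale. Doob's inequality, applied for each block $2^j\le k<2^{j+1}$, gives
\[
\E\max_{1\le k\le Nm}k^{-2\lambda}|S_{m,k}(\eta_0)|^2
\le\sum_{j\ge0:\ 2^j\le Nm}2^{-2\lambda j}\cdot4\cdot2^{j+1}\operatorname{tr}\Sigma\le Cm^{1-2\lambda}.
\]
Multiplying by $m^{2\lambda-1}$ shows that its contribution to $M_m$ is also $O_p(1)$. \qed

\subsection{Proof of Theorem \ref{thm:null}}
\label{app:null}

If $\rho$ vanishes on $(0,N]$, then $\Lambda_m=\Lambda=0$, so assume that it does not. Fix $\lambda\in(\gamma,1/2)$. Wiener paths are $\lambda$-H\"older on $[0,N]$, so $\rho(s)B_1(s)\to0$ as $s\downarrow0$. Also $s\rho(s)\to0$. In particular, $\Lambda$ is finite.

For $0<u<N$, let $\Lambda_m(u)$ and $\Lambda(u)$ be the suprema restricted to $k/m\ge u$ and $s\ge u$. Eventually $a_m\le um$, and both $\rho$ and $V$ are continuous on $[u,N]$. Proposition \ref{prop:process}(a) therefore gives $\Lambda_m(u)\to\Lambda(u)$ in distribution. Moreover, $\Lambda(u)\uparrow\Lambda$ as $u\downarrow0$, and
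\[
0\le\Lambda_m-\Lambda_m(u)\le Cu^{2(\lambda-\gamma)}M_m^2,
\]
where $M_m=O_p(1)$ by Proposition \ref{prop:process}(b). Letting $m\to\infty$ and then $u\downarrow0$ proves that $\Lambda_m\to\Lambda$ in distribution.

To obtain convergence at every $c$, we show that $\Lambda$ has no atoms. Since $\Sigma\ne0$, we can write $B_2(1)=\zeta v+\zeta'$, where $v\ne0$ is a fixed vector and $\zeta$ is a standard normal variable independent of $(\zeta',B_1)$. Given $(\zeta',B_1)$, we have $\Lambda=\phi(\zeta)$, where
\[
\phi(x)=\sup_{0<s\le N,\ \rho(s)\ne0}\rho^2(s)\,|B_1(s)-s\zeta'-sxv|_A^2 .
\]
For each $x$ the supremum is attained, because the expression extends continuously to $[0,N]$ and vanishes at the excluded values of $s$. For each admissible $s$ it is a strictly convex quadratic in $x$. If $x_1<x_2<x_3$, choosing an $s$ that attains $\phi(x_2)$ gives $\phi(x_2)<\max\{\phi(x_1),\phi(x_3)\}$. Thus $\phi$ takes each value at most twice, and $P(\Lambda=c)=0$. \qed

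\subsection{Proof of Theorem \ref{thm:rest}}
\label{app:rest}

(a) By assumption, the law of $W_n$ given $W_0=w$ is within $b(w)q^n$ of the stationary law in total variation, where $b(w)<\infty$ and $q<1$. Couple the time-$n$ states of the chain $Y$ started at $(x,w)$ and of the stationary chain so that their $W$-coordinates differ with probability at most $b(w)q^n$. If these coordinates agree, continue both chains with the same covariates and the same $(I_t,U_t)$. The chains then coincide from the next reset. The total variation distance at time $n+j$ is therefore at most $b(w)q^n+(1-\varepsilon)^j$. Take $j=n$ or $j=n+1$.

(b) Here $\hat\eta=\tilde\eta$, whose almost sure convergence was shown in Section \ref{app:bound}. From $G_1(\eta_0)=\dot\theta_1^T\xi_1$ and the second derivative of (\ref{eq:split}) at $\eta_0$,
\[
\Sigma=\E\big[\dot\theta_1^T\,\nabla^2\kappa(\theta_1^0)\,\dot\theta_1\big]=-\E\nabla G_1(\eta_0).
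\]
If $v^T\Sigma v=0$, then $\dot\theta_1v=0$ almost surely. Applying the chain rule to the map (\ref{eq:inverse}) gives $v^TJ_1v=0$ almost surely, so $v=0$. Thus $\Sigma$ is invertible. For large $m$,
\[
0=\frac{S_m(\hat\eta)}{\sqrt m}=\frac{S_m(\eta_0)}{\sqrt m}+\Big(\int_0^1\frac1m\nabla S_m\big(\eta_0+u(\hat\eta-\eta_0)\big)\,du\Big)\sqrt m\,(\hat\eta-\eta_0).
\]
The integral tends to $-\Sigma$ by Lemma \ref{lem:ulln} and consistency. By (F2), $S_m(\eta_0)/\sqrt m$ converges in distribution to $\mathcal N(0,\Sigma)$, and the claim follows. \qed

\end{document}
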